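# Two Points per Manifold Suffice: Near-Optimal Geometry Sensitive Hashing by Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dikkala, Kaplun and Panigrahy model each class as a manifold with a latent identifier $\gamma\in\mathbb R^s$. Their main theorem says that a three-layer network learns to hash unseen manifolds to accuracy $\epsilon$ from $s^{O(\log(1/\epsilon))}/\epsilon^2$ training manifolds, with that many points on each. We prove that $\tilde O(s/\epsilon)$ manifolds with **two** points on each suffice. The data model, architecture and loss terms are theirs, and only the widths and regularization weights change. Every learner needs $\Omega(s/\epsilon)$ examples, so the bound is optimal up to one logarithm. With the unweighted square loss and $\tilde O(s^2/\epsilon)$ manifolds, the network separates *all* pairs in a set of manifolds of probability close to one, and its representation determines $\gamma$ linearly on unseen manifolds. This second bound is also optimal up to logarithms.

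## 1 Introduction

Consider a network trained to recognize many people from photographs. Its last hidden layer is useful for recognizing a new person if it ignores pose and lighting but still tells people apart. How many people, and how many photographs of each, does this take?

Dikkala, Kaplun and Panigrahy [DKP21] formalize the question. An input is $x=f(\gamma,\theta)$, where $\gamma$ names a manifold and $\theta$ selects a point on it. A representation is a *geometry sensitive hash* (GSH) if it varies little on each manifold and keeps different manifolds apart. Their sample bound is quasi-polynomial because their proof compares the trained network with an accurate classifier, built from polynomials of degree $\log(1/\epsilon)$ in $\gamma$. We show that the network hashes well whether or not its classification loss is small.

**Our contributions.** For fixed separation and failure probabilities:

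- We reduce the number of manifolds to $O(\frac s\epsilon\log\frac s\epsilon)$ and the number of points per manifold to two. The network has polynomial size (Theorem 2).
- With $O(\frac{s^2}\epsilon\log\frac s\epsilon)$ manifolds we obtain separation of all pairs outside a small exceptional set, and linear recovery of $\gamma$ on unseen manifolds (Theorem 3). In [DKP21], recovery is proved only on training manifolds, in the limit of infinite width and vanishing regularization.
- We prove lower bounds that match both results up to logarithms, for arbitrary learners and arbitrary representations (Theorem 5).

### 1.1 Related Work

The closest work is [DKP21], and we know of no later improvement of its main theorem. Galanti, György and Hutter [GGH22] bound the few-shot error on new classes in terms of the clustering of training features; see also [LSG26]. Such bounds take the geometry of the learned features as an input. Jacot et al. [JSWM24] derive neural collapse from training, on the training set. Reizinger et al. [R+24] show that cross-entropy minimizers identify latent variables linearly, at the population level and under a parametric latent model.

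Metric learning has dimension-free generalization bounds for losses defined on pairs [Mau08, CGY16, VB15], and Maurer [Mau08] already considers transfer to new categories. For a representation of squared norm $O(s)$, such norm-based bounds control the within-class variance to accuracy $\epsilon$ from order $s^2/\epsilon^2$ pairs. They do not give the rate $s/\epsilon$, separation of all pairs, or a guarantee for the classification objective studied here.

Our landscape lemma uses the rank-deficiency argument of [BMP08, HV17]. Testing optimality by adding hidden units is an idea from convex neural networks [B+05]. Other borrowed tools are credited where they appear.

### 1.2 Notational Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma$ for the ReLU. Logarithms are natural. A subscript $\tau$ marks constants that depend only on $\tau$.

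## 2 A Formal Framework for GSH

A manifold $M_\gamma\subseteq S^{d-1}$ is the image of an analytic map $f(\gamma,\cdot)$, where $\gamma\in S^{s-1}$ and $s\le d$. It carries a point distribution $\mathcal D(M_\gamma)$. Manifolds are drawn from a distribution $\mathcal M$ that is *$\tau$-separated*: distinct identifiers satisfy $\gamma\cdot\gamma'\le\tau<1$. They are therefore at distance at least $\Delta:=\min\{1,\sqrt{2(1-\tau)}\}$.

**Assumption 1 (Invertibility).** Let $w\sim\mathcal N(0,I_d)$. There are $\kappa\ge1$ and $\phi:\mathbb R^d\to\mathbb R^s$ with $\mathbb E\|\phi(w)\|^2\le\kappa$ such that $g(x)=\mathbb E[\phi(w)\sigma(w\cdot x)]$ equals $\gamma$ on $M_\gamma$, for every manifold in the support of $\mathcal M$.

This is the assumption of [DKP21] with their infinite-width norm written as an integral. They bound the norm of each coordinate of $g$ by a constant, so in their setting $\kappa=O(s)$. If a constant coordinate is appended to the input, as they do, then $x$ denotes the extended input.

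**Train Data Generation.** Draw $M_1,\dots,M_m$ independently from $\mathcal M$. From each $\mathcal D(M_l)$ draw $n$ independent points and label them $l$. The identifiers $\gamma_l$ are hidden, and they may repeat.

For a representation $r$, let $r_M$ be its mean under $\mathcal D(M)$. Put $V_M(r)=\mathbb E_{x\sim\mathcal D(M)}\|r(x)-r_M\|^2$ and $\bar V(r)=\mathbb E_M V_M(r)$. The $(\epsilon,\rho)$-hashing property of [DKP21], with $\rho=1/\epsilon$, consists of

$$V_M(r)\le\epsilon, \tag{A}$$

$$\mathbb E_{x\sim\mathcal D(M),\,x'\sim\mathcal D(M')}\|r(x)-r(x')\|^2\ge1 .\tag{B}$$

The left side of (B) equals $\|r_M-r_{M'}\|^2+V_M(r)+V_{M'}(r)$.

**Definition 1.** The map $r$ is a *pairwise $(\epsilon,\delta)$-GSH* if, for independent $M,M'\sim\mathcal M$,

$$\Pr[\text{(A) fails}]\le\delta\quad\text{and}\quad\Pr[M\ne M'\text{ and (B) fails}]\le\delta .$$

It is a *uniform $(\epsilon,\delta)$-GSH* if there is a set $\mathcal G$ of manifolds, of probability at least $1-\delta$, such that (A) holds for every member and (B) for every two distinct members.

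The generalization argument of [DKP21] yields (A) with probability $9/10$ and (B) on average over pairs.

**Theorem 1 (Informal).** Fix $\tau$ and $\delta$. From two points per manifold, a three-layer network learns a pairwise GSH with $\tilde O(s/\epsilon)$ manifolds and a uniform GSH with $\tilde O(s^2/\epsilon)$ manifolds, in both cases with $\bar V(r)\le\epsilon$. No learner improves either bound by more than logarithmic factors.

Section 3 gives the formal upper bounds, Sections 4–6 the steps of their proof, and Section 7 the lower bounds. All proofs are in the appendices.

## 3 Theoretical Results

**The Architecture.** As in [DKP21], the network is $\hat y=AB\sigma(Cx)$. The matrix $C\in\mathbb R^{D\times d}$ has independent $\mathcal N(0,1/D)$ entries and is frozen. The matrices $A\in\mathbb R^{m\times T}$ and $B\in\mathbb R^{T\times D}$ are trained. We write $z(x)=\sigma(Cx)$, and the representation is $r(x)=Bz(x)$.

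**Additional Notation.** $\mathbb E_m$ averages over $l\in\{1,\dots,m\}$, $\hat{\mathbb E}_l$ averages over the $n$ points of class $l$, and $\hat{\mathbb E}=\mathbb E_m\hat{\mathbb E}_l$. A bar denotes a class average, as in $\bar r_l=\hat{\mathbb E}_l r$. Put $\hat V_l=\hat{\mathbb E}_l\|r-\bar r_l\|^2$ and $\hat V(B)=\mathbb E_m\hat V_l$.

**The Loss Function.** We minimize

$$J(A,B)=\tfrac12\,\mathbb E_m\hat{\mathbb E}_l\Big[(1-\hat y_l)^2+\omega\sum_{j\ne l}\hat y_j^2\Big]+\lambda_1\|A\|_F^2+\lambda_2\|B\|_F^2+\lambda_3\hat V(B).$$

The choice $\omega=1/(m-1)$ is the weighted square loss of [DKP21], with the weights multiplying the squared errors as in their proofs. The choice $\omega=1$ is the ordinary square loss. The last term is their variance regularizer.

They tie its weight to $\lambda_2$, while we choose it separately. Since $\sigma$ is homogeneous, this is equivalent to keeping their tied objective and multiplying $C$ by a scalar.

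In the next two theorems, Assumption 1 holds, $\epsilon,\delta,\eta\in(0,\frac12]$, $n\ge2$, and $K_\tau$ is a sufficiently large constant. The widths are any $T\ge K_\tau\kappa/\delta^3$ and any $D\ge D_0$, where $D_0=\mathrm{poly}_\tau(d,\kappa,1/\epsilon,1/\delta,1/\eta)$. The weights $\lambda_i$ are explicit functions of $m,\kappa,\tau,\epsilon,\delta$. Probabilities are over $C$ and the training set.

**Theorem 2 (Main Theorem).** Let $\omega=1/(m-1)$ and

$$m\ge K_\tau\,\frac{\kappa}{\epsilon\delta^6}\log\frac{\kappa}{\epsilon\delta\eta}.$$

With probability at least $1-\eta$, every local minimum of $J$ gives a pairwise $(\epsilon,\delta)$-GSH with $\bar V(r)\le\epsilon\delta$.

**Theorem 3 (Uniform GSH and Recovery of $\gamma$).** Let $\omega=1$ and

$$m\ge K_\tau\,\frac{\kappa^2}{\epsilon\delta^3}\log\frac{\kappa}{\epsilon\delta\eta}.$$

With probability at least $1-\eta$, every local minimum of $J$ satisfies the following.

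1. The representation is a uniform $(\epsilon,\delta)$-GSH with $\bar V(r)\le\epsilon\delta$, and $\|r_M-r_{M'}\|\ge1$ for all distinct $M,M'\in\mathcal G$.
2. Some matrix $R$ with $\|R\|_F\le1$ has $\mathbb E_{M_\gamma\sim\mathcal M}\,\mathbb E_{x\sim\mathcal D(M_\gamma)}\|Rr(x)-\gamma\|^2\le\delta$.

Exact optimization is not needed. The proofs cover every point whose objective is within $\delta^3/K_\tau$ of the minimum in Theorem 2, and within $\delta/(K_\tau m)$ in Theorem 3.

**Corollary 4 (One-Shot Learning).** In Theorem 3, take any number of distinct manifolds from $\mathcal G$ and one labeled example from each. On a fresh point from a uniformly chosen one of them, the nearest-neighbor rule in representation space errs with probability at most $108\epsilon$.

**Proof Overview.** We compare the trained network with itself plus $s$ extra hidden units that compute $g$. These units have squared norm only $O(\kappa)$. At an optimum they cannot help much, and this leaves two possibilities for a typical class. Either its identifier is already a linear function of its representation, or a linear functional already isolates it from most other classes. Each possibility gives separation. A multiplicative covariance bound then transfers (A) to new manifolds at rate $\tilde O(1/m)$.

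## 4 Properties of the Architecture

We only need the random layer to approximate $g$ itself, in the spirit of [RR08].

**Lemma 6.** Let $\xi,\eta\in(0,1]$ and $D\ge\mathrm{poly}(d,\kappa,1/\xi,1/\eta)$. With probability at least $1-\eta$ there is $B^*\in\mathbb R^{s\times D}$ with $\|B^*\|_F^2\le2\kappa$ such that, for all $x\in S^{d-1}$,

$$\|z(x)\|\le2\quad\text{and}\quad\|B^*z(x)-g(x)\|\le\xi .$$

From now on we condition on this event and write $g^*=B^*z$. Then $\|g^*\|\le2$ on every manifold.

## 5 Properties of Local Minima

Assume $m\ge4$. Put $h=\omega m$ and $c=(1-\omega)/h$. Then $c=(m-2)/m\in[\frac12,1]$ for the weighted loss, and $c=0$ for the unweighted loss. Given parameters $\alpha,v\in(0,1]$, to be fixed in Appendix D, set

$$\lambda=\frac\alpha\kappa,\qquad \Lambda=\begin{cases}3&\text{(weighted)}\\ 18/\lambda&\text{(unweighted)},\end{cases}\qquad \mu=\frac{8\Lambda}{\alpha v},\qquad \xi^2=\frac\alpha\mu .$$

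Take $(\lambda_1,\lambda_2,\lambda_3)=(\frac\omega2,\frac\lambda{2h},\frac\mu{2h})$. Let $b_l$ be $h$ times the $l$-th row of $A$, and let $\hat\Sigma=\hat{\mathbb E}\,rr^\top$. Expanding the squares gives

$$F:=h(2J-1)=\mathbb E_m\Big[-2b_l\cdot\bar r_l+c\,\hat{\mathbb E}_l(b_l\cdot r)^2+b_l^\top(\hat\Sigma+I)b_l\Big]+P(B),\tag{1}$$

where $P(B)=\lambda\|B\|_F^2+\mu\hat V(B)$. Let $F^*$ be the infimum of $F$ over networks of *all* hidden widths. Call $(A,B)$ *near-optimal* if $F(A,B)\le F^*+\alpha$.

**Lemma 7 (Local Minima are Global).** If $T>49/\lambda$, every local minimum has $F=F^*$.

Since $F$ is coercive, its minimum at such a width is attained and equals $F^*$.

**Lemma 8 (Small Regularizer).** Every near-optimal point has $P(B)\le\Lambda$. In particular, $\|B\|_F^2\le\Lambda/\lambda$ and $\hat V(B)\le\alpha v/8$.

The next lemma is the main step. Define

$$q_l=\bar r_l^\top(\hat\Sigma+I)^{-1}\bar r_l,\qquad e_l=\frac1{1+cq_l},\qquad R=\hat{\mathbb E}[g^*r^\top](\hat\Sigma+I)^{-1}.$$

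**Lemma 9 (Decoding).** Every near-optimal point has $\|R\|_F\le1$ and

$$\mathbb E_m\big[e_l^2\,\|\gamma_l-R\bar r_l\|^2\big]\le81\alpha .$$

For the unweighted loss $e_l=1$, so $R$ decodes most training classes. For the weighted loss, decoding may fail when $q_l$ is large. Such a class, however, is far from most others.

**Lemma 10 (Separation on Train Manifolds).** Let $\delta_0\in(0,1)$ and $\alpha\le10^{-7}\Delta^2\delta_0^3$. At a near-optimal point, at most $\delta_0m^2$ ordered pairs $(l,j)$ have $\gamma_l\ne\gamma_j$ and $\|\bar r_l-\bar r_j\|<\Delta/2$.

## 6 Generalization to Unseen Data

We treat a manifold together with its $n$ points as one sample. No individual manifold has to be estimated accurately, which is why $n=2$ suffices. The first lemma is a standard device from kernel regression (see, e.g., [RCR15]) and handles (A).

**Lemma 11.** Let $S_1,\dots,S_m$ be i.i.d. positive semidefinite matrices of trace at most $4$, with expectation $S$ and average $\hat S$. Let $t\in(0,1]$ and $m\ge\frac{10}t\log\frac8{t\eta}$. With probability at least $1-\eta$, every matrix $Q$ satisfies

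$$\operatorname{tr}(QSQ^\top)\le2\operatorname{tr}(Q\hat SQ^\top)+4t\|Q\|_F^2 .$$

For (B) we count collisions with a Gaussian kernel. Let $Z_l=(\gamma_l,\bar z_l)$ and

$$k_Q(Z,Z')=\mathbf 1[\gamma\ne\gamma']\exp\big(-\tfrac12\|Q(\bar z-\bar z')\|^2\big).$$

Let $U_m$ average over the pairs $(Z_l,Z_j)$ with $l\neq j$. The Fourier representation of the kernel [RR07] gives a sample size linear in $\|Q\|_F^2$.

**Lemma 12.** Let $m\ge1024L/\delta_0^3+32\log(1/\eta)/\delta_0^2$. With probability at least $1-\eta$, every $Q$ with $\|Q\|_F^2\le L$ has $\mathbb E\,k_Q\le U_mk_Q+3\delta_0$, where the expectation is over two fresh samples.

## 7 Lower Bounds

Call an instance *standard* if it is $\frac12$-separated and $g(x)=Gx$, where every row of $G$ has squared norm at most $32$. Since $x=2\,\mathbb E[w\,\sigma(w\cdot x)]$, Assumption 1 then holds with $\kappa=128s$. Appending a constant coordinate to the input at most doubles this value.

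A *learner* is any measurable, possibly randomized, rule that maps a training set to a function $r$ from $\mathbb R^d$ to a Euclidean space. It *achieves* a property if its output has that property with probability at least $2/3$ on every standard instance with identifiers in $\mathbb R^s$, in every ambient dimension $d$.

**Theorem 5.** There is an absolute constant $c_0>0$ such that the following hold for all $\epsilon\le10^{-5}$.

1. Achieving a pairwise $(\epsilon,\frac1{10})$-GSH requires $mn\ge c_0s/\epsilon$.

If also $s\ge10^5\log(s/\epsilon)$, then for every $n$:

2. Achieving a pairwise $(\epsilon,\frac1{10})$-GSH with $\bar V(r)\le\epsilon$ requires $m\ge c_0s/\epsilon$.
3. Achieving a uniform $(\epsilon,\frac1{10})$-GSH with $\bar V(r)\le\epsilon$ requires $m\ge c_0s^2/(\epsilon\log(s/\epsilon))$.

For part 3 we hide the identifier in one of about $s/\log(s/\epsilon)$ blocks of coordinates. To separate all pairs, the learner must be sensitive to most blocks, and it then picks up noise from each of them.

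## 8 Conclusion and Discussion

For fixed failure probabilities, the sample complexity of GSH is $\tilde\Theta(s/\epsilon)$, and the network of [DKP21] attains it with two points per manifold. Separating all pairs with average variance at most $\epsilon$ takes $\tilde\Theta(s^2/\epsilon)$ manifolds.

We have not optimized the dependence on $\delta$. Like [DKP21], we analyze minima rather than the running time of gradient descent. Our proofs use the variance regularizer even for linear manifolds, where [DKP21] use only weight decay. Whether weight decay alone can attain these rates remains open.

## A Additional Preliminaries

We use the following known facts.

**Fact 1 (Intrinsic Matrix Bernstein; [Min17], [Tro15, Theorem 7.7.1]).** Let $X_l$ be independent, centered, symmetric matrices with $\lambda_{\max}(X_l)\le L$ and $\sum_l\mathbb EX_l^2\preceq V$. For $u\ge\|V\|^{1/2}+L/3$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_lX_l\Big)\ge u\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-u^2/2}{\|V\|+Lu/3}\Big).$$

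**Fact 2 (Symmetrization and Contraction; [SB14, Chapter 26]).** Let $(\psi_i,y_i)$, $i\le N$, be i.i.d., where $\psi_i$ is an $L$-Lipschitz real function and $y_i$ is a vector. Then

$$\mathbb E\sup_{\|u\|\le W}\Big(\mathbb E\,\psi_1(u\cdot y_1)-\frac1N\sum_i\psi_i(u\cdot y_i)\Big)\le2LW\sqrt{\mathbb E\|y_1\|^2/N}.$$

If $\psi_i(0)=0$, applying this to $\pm\psi_i$ bounds the absolute deviation, with $4$ in place of $2$.

**Fact 3 (Gaussians and Spheres).**

- If $D\ge4d$, then $\Pr[\|C\|>2]\le e^{-D/8}$.
- A chi-squared variable with $p$ degrees of freedom exceeds $4p$ with probability at most $e^{-p/2}$.
- For $a$ uniform on $S^{j-1}$ and a unit vector $u$, $\Pr[a\cdot u>\frac12]\le e^{-j/8}$.
- For such $a$ and smooth $H$, the Poincaré inequality gives $\operatorname{Var}H(a)\le\mathbb E\|\nabla H(a)\|^2/(j-1)$. It extends to Hilbert-valued $H$ by summing over coordinates.

## B The Random Layer: Proof of Lemma 6

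Let $K^2=24\kappa^3/\xi^4$ and $\phi'=\phi\,\mathbf 1[\|\phi\|\le K]$. Let $g'$ be defined like $g$, with $\phi'$ in place of $\phi$. For unit $x$ we have $\mathbb E\,\sigma(w\cdot x)^4=3/2$, so Hölder's and Markov's inequalities give

$$\|g(x)-g'(x)\|\le\kappa^{1/2}(\kappa/K^2)^{1/4}(3/2)^{1/4}=\xi/2 .$$

Write the rows of $C$ as $w_i/\sqrt D$, and give $B^*$ the columns $\phi'(w_i)/\sqrt D$. Then $\|B^*\|_F^2$ has mean at most $\kappa$ and variance at most $K^2\kappa/D$. It exceeds $2\kappa$ with probability at most $K^2/(\kappa D)$.

Fact 2, applied to each coordinate, gives $\mathbb E\sup_x\|B^*z(x)-g'(x)\|\le4sK\sqrt{d/D}$. Also $\|z(x)\|\le\|C\|$. For $D\ge4d$, the total failure probability is therefore at most

$$\frac{K^2}{\kappa D}+\frac{8sK}\xi\sqrt{\frac dD}+e^{-D/8}.$$

Since $s\le d$, this is at most $\eta$ for polynomial $D$. ∎

## C Properties of Local Minima: Proofs for Section 5

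Let $S_l=\hat{\mathbb E}_l(z-\bar z_l)(z-\bar z_l)^\top$ and $\hat S=\mathbb E_mS_l$, so that $\hat V(B)=\operatorname{tr}(B\hat SB^\top)$. "The bracket" means the expression inside $\mathbb E_m$ in (1).

**Proof of Lemma 7.** Put $H=\lambda I+\mu\hat S$ and $\tilde B=BH^{1/2}$, and let $\tilde A$ have rows $b_l/\sqrt m$. Then

$$F=\ell(\tilde A\tilde B)+\|\tilde A\|_F^2+\|\tilde B\|_F^2$$

for a convex quadratic $\ell$ that does not depend on the width. Its gradient at $W=\tilde A\tilde B$ is $-2\Gamma$, where $\Gamma$ has rows $H^{-1/2}p_l/\sqrt m$ and

$$p_l=\bar z_l-c\,\hat{\mathbb E}_l[(b_l\cdot r)z]-\hat{\mathbb E}[(b_l\cdot r)z].$$

We first show that $\mathbb E_m\|p_l\|^2\le49$ at a stationary point.

If $c\ge\frac12$, stationarity in $b_l$ gives

$$t:=b_l\cdot\bar r_l=c\,\hat{\mathbb E}_l(b_l\cdot r)^2+b_l^\top(\hat\Sigma+I)b_l\ge ct^2 .$$

So $t\le1/c$. Hence $c^2\hat{\mathbb E}_l(b_l\cdot r)^2\le1$ and $\hat{\mathbb E}(b_l\cdot r)^2\le2$, and $\|p_l\|\le2+2+2\sqrt2<7$.

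If $c=0$, stationarity gives $b_l=(\hat\Sigma+I)^{-1}\bar r_l$. Then $p_l=\bar z_l-Q\bar r_l$, where $Q=\hat{\mathbb E}[zr^\top](\hat\Sigma+I)^{-1}$ minimizes $\hat{\mathbb E}\|z-Qr\|^2+\|Q\|_F^2$. Jensen's inequality and comparison with $Q=0$ give $\mathbb E_m\|p_l\|^2\le4$.

Thus $\|\Gamma\|_F^2\le49/\lambda$. Stationarity also reads $\Gamma\tilde B^\top=\tilde A$ and $\Gamma^\top\tilde A=\tilde B^\top$. So $\Gamma^\top\Gamma$ is the identity on the row space of $\tilde B$, and $\operatorname{rank}\tilde B\le49/\lambda<T$.

Choose a unit vector $y$ with $\tilde B^\top y=0$. Then $\tilde Ay=0$ as well. For unit vectors $u,u'$, moving to $(\tilde A+tuy^\top,\tilde B+tyu'^\top)$ changes $F$ by $2t^2(1-u^\top\Gamma u')+O(t^4)$. At a local minimum this forces $\|\Gamma\|\le1$.

For factors $A',B'$ of any width, convexity now gives

$$\ell(A'B')+\|A'\|_F^2+\|B'\|_F^2\ge\ell(W)+2\langle\Gamma,W\rangle+(\|A'\|_F-\|B'\|_F)^2 .$$

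Stationarity gives $\langle\Gamma,W\rangle=\|\tilde A\|_F^2=\|\tilde B\|_F^2$, so the right side is at least $F(A,B)$. ∎

**Proof of Lemma 8.** We have $F(A,B)\le F(0,0)+\alpha\le1$. If $c\ge\frac12$, each bracket is at least $\min_t(ct^2-2t)\ge-2$, so $P(B)\le3$.

If $c=0$, each bracket is at least $-q_l$. By Jensen's inequality, $\mathbb E_mq_l\le\operatorname{tr}[\hat\Sigma(\hat\Sigma+I)^{-1}]$. Split $\hat{\mathbb E}zz^\top=X+Y$ spectrally, with $X$ carrying the eigenvalues above $\lambda/2$. The total trace is at most $4$, so $\operatorname{rank}X\le8/\lambda$. Since $BXB^\top\preceq\hat\Sigma$,

$$\operatorname{tr}[\hat\Sigma(\hat\Sigma+I)^{-1}]\le\operatorname{rank}X+\operatorname{tr}(BYB^\top)\le8/\lambda+P(B)/2 .$$

Therefore $P(B)\le2+16/\lambda\le18/\lambda$. ∎

**Proof of Lemma 9.** The identity $R(\hat\Sigma+I)=\hat{\mathbb E}g^*r^\top$ gives

$$\|R\|_F^2=\hat{\mathbb E}\big[g^*\cdot Rr-\|Rr\|^2\big]\le\tfrac14\hat{\mathbb E}\|g^*\|^2\le1 .$$

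*Step 1: an explicit output layer.* The bracket is the sum of

$$-2b_l\cdot\bar r_l+c(b_l\cdot\bar r_l)^2+b_l^\top(\hat\Sigma+I)b_l$$

and the nonnegative term $c\,\hat{\mathbb E}_l(b_l\cdot(r-\bar r_l))^2$. The first part is minimized by $b_l=e_l(\hat\Sigma+I)^{-1}\bar r_l$. This vector satisfies

$$c\,b_l\cdot\bar r_l=1-e_l,\qquad c\|b_l\|^2\le ce_l^2q_l\le\tfrac14 .$$

Replacing the output layer by these vectors raises $F$ by at most $\hat V(B)/4\le\alpha$. After the replacement, $F\le F^*+2\alpha$.

*Step 2: adding $s$ units.* Define

$$u_l=\bar g^*_l-c\,\hat{\mathbb E}_l[(b_l\cdot r)g^*]-\hat{\mathbb E}[(b_l\cdot r)g^*].$$

Append the rows of $B^*$ to $B$, and append $tu_l$ to $b_l$. The regularizer grows by $P(B^*)\le2\lambda\kappa+\mu\xi^2=3\alpha$. The $l$-th bracket changes by

$$-2t\|u_l\|^2+t^2\big[c\,\hat{\mathbb E}_l(u_l\cdot g^*)^2+\hat{\mathbb E}(u_l\cdot g^*)^2+\|u_l\|^2\big]\le(9t^2-2t)\|u_l\|^2 .$$

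Take $t=1/9$. The new objective is still at least $F^*$, so $\mathbb E_m\|u_l\|^2\le45\alpha$.

*Step 3: reading off the decoder.* Substituting the formula for $b_l$ gives

$$u_l=e_l(\bar g^*_l-R\bar r_l)-c\,\hat{\mathbb E}_l\big[(b_l\cdot(r-\bar r_l))\,g^*\big].$$

The last term has norm at most $2c\|b_l\|\hat V_l^{1/2}\le\hat V_l^{1/2}$. Also $\|\bar g_l^*-\gamma_l\|\le\xi\le\sqrt\alpha$ and $e_l\le1$. By the triangle inequality,

$$\big(\mathbb E_m\,e_l^2\|\gamma_l-R\bar r_l\|^2\big)^{1/2}\le(\sqrt{45}+2)\sqrt\alpha\le9\sqrt\alpha .\qquad∎$$

**Proof of Lemma 10.** Let $K=16/\delta_0$. Call $l$ *isolated* if $q_l\ge K$, and *decoded* if $\|\gamma_l-R\bar r_l\|\le\Delta/4$.

A class that is not isolated has $e_l\ge1/(2K)$. By Lemma 9, the fraction of classes that are neither isolated nor decoded is at most $5184\,\alpha K^2/\Delta^2\le\delta_0/4$.

If $l$ and $j$ are decoded and $\gamma_l\ne\gamma_j$, then $\|\bar r_l-\bar r_j\|\ge\|R(\bar r_l-\bar r_j)\|\ge\Delta/2$.

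If $l$ is isolated, put $y=(\hat\Sigma+I)^{-1}\bar r_l/q_l$. Then $y\cdot\bar r_l=1$ and

$$\|y\|^2+\frac1m\sum_j(y\cdot\bar r_j)^2\le y^\top(\hat\Sigma+I)y\le\frac1K .$$

Every $j$ with $\|\bar r_j-\bar r_l\|<\Delta/2$ has $y\cdot\bar r_j\ge\frac12$. Such $j$ make up a fraction at most $4/K=\delta_0/4$.

Counting both positions in a pair, the fraction of offending pairs is at most $2(\delta_0/4)+2(\delta_0/4)=\delta_0$. ∎

## D Generalization Bounds and Proofs of the Upper Bounds

**Proof of Lemma 11.** Divide the matrices by $4$, so that their traces are at most $1$. It suffices to show $S\preceq2\hat S+tI$, and we may assume $\|S\|\ge t$.

Let $G=(S+tI)^{-1/2}$ and $X_l=G(S-S_l)G/m$. Then $\lambda_{\max}(X_l)\le1/m\le1/(mt)$. Since $\|GS_lG\|\le1/t$,

$$\sum_l\mathbb EX_l^2\preceq V:=GSG/(mt).$$

Here $\|V\|\le1/(mt)$ and $\operatorname{tr}V/\|V\|\le2/t$. As $mt\ge20$, Fact 1 applies with $u=\frac12$. Except with probability $\frac8te^{-3mt/28}\le\eta$, we get $S-\hat S\preceq\frac12(S+tI)$, which is the claim. ∎

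**Proof of Lemma 12.** Put $W^2=L/\delta_0$, and define

$$f_u(Z,Z')=\mathbf 1[\gamma\ne\gamma']\cos(u\cdot(\bar z-\bar z')),\qquad\Psi=\sup_{\|u\|\le W}(\mathbb Ef_u-U_mf_u).$$

The statistic $U_m$ is an average, over permutations, of means of $\lfloor m/2\rfloor$ independent pairs [Hoe63]. Jensen's inequality and Fact 2 give

$$\mathbb E\Psi\le8W/\sqrt{\lfloor m/2\rfloor}\le16W/\sqrt m\le\delta_0/2 .$$

Changing one $Z_l$ changes $\Psi$ by at most $4/m$. By McDiarmid's inequality, $\Psi\le\delta_0$ except with probability $e^{-m\delta_0^2/32}\le\eta$.

Now let $u=Q^\top\zeta$ with $\zeta$ standard Gaussian. Then $k_Q=\mathbb E_\zeta f_u$, and $\Pr[\|u\|>W]\le\delta_0$ by Markov's inequality. Since $|f_u|\le1$, we get $\mathbb Ek_Q-U_mk_Q\le\delta_0+2\delta_0$. ∎

**Common Steps.** We invoke each probabilistic lemma with failure probability $\eta/3$. In both theorems the stated width exceeds $49/\lambda$, so by Lemma 7 it suffices to treat near-optimal points. In terms of $J$, these are the points within $\alpha/(2h)$ of the minimum.

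Apply Lemma 11 to the matrices $S_l$ of Appendix C, with $t=v\lambda/(16\Lambda)$. For every $B$ we have $\operatorname{tr}(B\,\mathbb E[S_l]\,B^\top)=\frac{n-1}n\bar V(r)\ge\frac12\bar V(r)$. With Lemma 8, every near-optimal point therefore satisfies

$$\bar V(r)\le4\hat V(B)+8t\|B\|_F^2\le v.\tag{2}$$

We may also rescale $r$ by any fixed $a>0$. The map $(A,B)\mapsto(A/a,aB)$ preserves objective values and local minima if the weights are changed to $(a^2\lambda_1,\lambda_2/a^2,\lambda_3/a^2)$. The weights in the theorems are those obtained after this rescaling.

**Proof of Theorem 2.** Set

$$\delta_0=\frac\delta{20},\qquad\alpha=10^{-7}\Delta^2\delta_0^3,\qquad\beta^2=\frac{\Delta^2}{8\log(1/\delta_0)},\qquad v=\frac{\epsilon\delta_0\beta^2}4,\qquad L=\frac3{\lambda\beta^2}.$$

Then $1/t=O_\tau(\kappa\log(1/\delta_0)/(\epsilon\delta^4))$ and $L/\delta_0^3=O_\tau(\kappa\log(1/\delta_0)/\delta^6)$. So the assumed $m$ suffices for Lemmas 11 and 12.

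Take $Q=B/\beta$, which has $\|Q\|_F^2\le L$ by Lemma 8. A pair with $\|\bar r_l-\bar r_j\|\ge\Delta/2$ has $k_Q\le\delta_0$. Lemma 10 therefore gives $U_mk_Q\le3\delta_0$, and Lemma 12 gives $\mathbb Ek_Q\le6\delta_0$. For two fresh manifolds, with averages $\bar r,\bar r'$ over $n$ fresh points each,

$$\Pr[M\ne M',\ \|\bar r-\bar r'\|\le\beta]\le6e^{1/2}\delta_0\le10\delta_0 .$$

By (2), $\Pr[\|\bar r-r_M\|>\beta/4]\le16v/\beta^2\le4\delta_0$. Hence

$$\Pr[M\ne M',\ \|r_M-r_{M'}\|<\beta/2]\le18\delta_0\le\delta .$$

Rescale $r$ by $2/\beta$. This gives the required bound for (B), and $\bar V(r)\le\epsilon\delta_0$. Markov's inequality gives the bound for (A). ∎

**Proof of Theorem 3.** Set $\alpha=10^{-4}\Delta^2\delta$ and $v=\epsilon\alpha$. Then $1/t=288\kappa^2/(\epsilon\alpha^3)$, so the assumed $m$ suffices for Lemma 11. Since $e_l=1$, Lemmas 8 and 9 give

$$\hat{\mathbb E}\|g^*-Rr\|^2\le\big(\xi+9\sqrt\alpha+\hat V(B)^{1/2}\big)^2\le121\alpha .$$

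Apply Lemma 11 a second time, to the matrices $\hat{\mathbb E}_l\,zz^\top$, and take $Q=B^*-RB$. We have $\|Q\|_F^2\le4\kappa+2\Lambda/\lambda\le4\Lambda/\lambda$. For a fresh point on a fresh manifold, it follows that $\mathbb E\|g^*-Rr\|^2\le242\alpha+v\le243\alpha$. Thus

$$\mathbb E\|\gamma-Rr(x)\|^2\le(\sqrt{243}+1)^2\alpha\le\Delta^2\delta/32 .$$

By Jensen's and Markov's inequalities, $\|\gamma-Rr_M\|\le\Delta/4$ outside a set of manifolds of probability at most $\delta/2$. Any two distinct manifolds outside that set have $\|r_M-r_{M'}\|\ge\Delta/2$.

Rescale $r$ by $2/\Delta$ and $R$ by $\Delta/2$. Now $\bar V(r)\le4v/\Delta^2\le\epsilon\delta/2$, so (A) fails with probability at most $\delta/2$. Let $\mathcal G$ consist of the manifolds in neither exceptional set. ∎

**Proof of Corollary 4.** Call a point of $M$ an *outlier* if $\|r(x)-r_M\|\ge\frac16$. This has probability at most $36\epsilon$.

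Suppose the test point lies on $M$, and neither it nor the labeled example of $M$ is an outlier. An error then requires an example from another manifold whose representation is at distance less than $\frac12$ from $r_M$. That example is an outlier, and it is this close to at most one of the means. So the expected fraction of manifolds affected in this way is at most $36\epsilon$. The three contributions sum to $108\epsilon$. ∎

## E Lower Bounds: Proof of Theorem 5

Notation introduced in this appendix is local to it.

### E.1 Part 1

Let $e_0,\dots,e_s$ be the standard basis of $\mathbb R^{s+1}$. Let $\chi_0=1$, and let $\chi_1,\dots,\chi_s$ be independent uniform signs. There are two equally likely manifolds

$$M_y=\{x\in S^s:\chi\cdot x=y\},\qquad y=\pm1,$$

with identifiers $y\mathbf 1/\sqrt s$. The instance is standard, with $g(x)=(\chi\cdot x)\mathbf 1/\sqrt s$. Put $p=300\epsilon$. The distribution $\mathcal D(M_y)$ gives mass $1-p$ to $ye_0$ and mass $p/s$ to each $y\chi_ie_i$ with $i\ge1$.

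Suppose $mn\le s/(6000\epsilon)$. The expected number of indices $i\ge1$ that appear in training is at most $s/20$. So with probability at least $\frac9{10}$, at least $s/2$ are unseen. Condition on such a training set and on the output $r$. The unseen signs are still independent and uniform.

Let $L=\|r(e_0)-r(-e_0)\|$. For each unseen $i$, fix a sign $y_i$ with $\|r(e_i)-r(y_ie_0)\|\ge L/2$. With probability at least $\frac12$, at least $s/4$ unseen indices have $\chi_i=y_i$. Since $V_M=\frac12\mathbb E\|r(x)-r(x')\|^2$ for independent $x,x'\sim\mathcal D(M)$, we then have

$$V_{M_1}+V_{M_{-1}}\ge\frac s4\cdot\frac{(1-p)p}s\cdot\frac{L^2}4\ge\frac{pL^2}{32}.$$

Success requires (A) on both manifolds and (B) for the pair. These force $L\ge\sqrt{1-2\epsilon}-2\sqrt{2\epsilon}\ge\frac12$. The sum of the variances then exceeds $2\epsilon$, a contradiction.

So the learner fails with probability at least $\frac9{20}>\frac13$ on average over $\chi$, and hence for some $\chi$. ∎

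### E.2 Parts 2 and 3

Let $j=\lceil10^5\log(s/\epsilon)\rceil$ and $k=\lfloor s/j\rfloor\ge1$. Take $b=1$ for part 2 and $b=k$ for part 3. Set

$$N=\Big\lfloor\frac{jbk}{10^4\epsilon}\Big\rfloor,\qquad t=\frac kN,\qquad\beta=jbt .$$

Then $10^4\epsilon\le\beta\le\frac15$ and $10jk\le N\le(s/\epsilon)^2$. We show that $m>N/100$ is necessary. Since $jk>s/2$, this proves both parts.

**The instance.** Choose a uniform block index $S\in\{1,\dots,b\}$ and independent shifts $\zeta_1,\dots,\zeta_N\sim\mathcal N(0,tI_{jb})$. There are $N$ *groups*, each containing $N$ *couples* $(a,a')$, which are independent given $S$. The vector $a=(a^1,\dots,a^b)$ is uniform on $(S^{j-1})^b$, and $a'$ is obtained from $a$ by resampling block $S$.

Each of these $2N^2$ vectors defines a manifold, and $\mathcal M$ is uniform on them. A vector $a$ in group $i$ defines the curve

$$x(\theta)=\big(x^{(1)},x^{(2)},x^{(3)}\big)=\Big(\frac{a+\theta\zeta_i}{4\sqrt k},\ \frac\theta2e_i,\ x^{(3)}\Big)\in\mathbb R^{jb}\times\mathbb R^N\times\mathbb R,\qquad\theta\in[0,1],$$

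where $x^{(3)}=\big(1-\|x^{(1)}\|^2-\|x^{(2)}\|^2\big)_+^{1/2}$. Its identifier consists of $k$ copies of $a^S/\sqrt k$, padded with zeros. Points are sampled with $\theta$ uniform on $\{0,1\}$. We call $x(0)$ the *base point*.

Call the instance *valid* if the following hold:

- all $2N^2$ identifiers have pairwise inner products at most $\frac12$;
- every $\|\zeta_i\|\le1$;
- $\sum_i\zeta_{i,p}^2\le4k$ for every coordinate $p$ in block $S$.

The blocks $a^S$ are independent and uniform. By Fact 3, validity fails with probability at most $2N^4e^{-j/8}+Ne^{-j/2}+je^{-N/2}<\frac1{10}$.

In a valid instance the curves lie on the unit sphere and $x^{(3)}\ge1/\sqrt2$. Interpolating $a,\zeta_i,e_i$ by polynomials in the finitely many identifiers gives a generating map $f$ that is analytic near its domain. For a coordinate $p$ in block $S$,

$$\frac{a_p}{\sqrt k}=4x^{(1)}_p-\frac2{\sqrt k}\sum_i\zeta_{i,p}\,x^{(2)}_i .$$

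This linear form has squared norm at most $32$, so valid instances are standard.

We now bound the success probability over the unconditioned random instance, defining the learner arbitrarily on invalid inputs.

**What the learner sees.** Suppose $m\le N/100$. Except with probability $m^2/N^2\le10^{-4}$, no two training draws come from the same couple. Fix the indices of the draws, with this property. Whatever $S$ is, the sampled vectors are then independent and uniform.

Let $U$ be the set of groups not drawn, so $|U|\ge0.99N$. The training set is independent of $S$ and the variables of the groups in $U$, taken jointly. Condition on the training set and on the output $r$.

**Separation forces variance.** Let $\psi$ be the Gaussian kernel embedding into a Hilbert space, scaled so that

$$\|\psi(y)-\psi(y')\|^2=1-e^{-\|y-y'\|^2}\le\min\{1,\|y-y'\|^2\}.$$

For a vector $a$ in group $i$, write $\psi(r(x(0)))=u(a)$ and $\psi(r(x(1)))=u_i(a+\zeta_i)$. The functions $u$ and $u_i$ are now fixed and bounded. For a fresh block index $S$, couple $(a,a')$ and shift $\zeta$, define

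$$\pi=\mathbb E\|u(a)-u(a')\|^2,\qquad v_i=\mathbb E\|u(a)-u_i(a+\zeta)\|^2 .$$

We claim that

$$v_i\ge\beta\pi/12\quad\text{for every }i.\tag{3}$$

Let $H(a)=\mathbb E_\zeta u_i(a+\zeta)$. This function is smooth, with $\partial_pH(a)=t^{-1}\mathbb E[\zeta_pu_i(a+\zeta)]$. Bessel's inequality for the orthonormal functions $1$ and $\zeta_p/\sqrt t$ gives the classical Gaussian variance lower bound (cf. [Cac82])

$$v_i\ge\mathbb E\|u(a)-H(a)\|^2+t\,\mathbb E\|\nabla H(a)\|^2 .$$

The Poincaré inequality in block $S$, averaged over $S$, gives $\mathbb E\|H(a)-H(a')\|^2\le\frac4{jb}\mathbb E\|\nabla H(a)\|^2$. Therefore

$$\pi\le6\,\mathbb E\|u(a)-H(a)\|^2+\frac{12}{jb}\mathbb E\|\nabla H(a)\|^2\le\frac{12}\beta v_i ,$$

which proves (3).

**Case 1: $\pi\ge\frac1{100}$.** For $i\in U$, let $X_i\in[0,1]$ be the average of $\|u(a)-u_i(a+\zeta_i)\|^2$ over the manifolds of group $i$. Given $S$, the $X_i$ are independent with means $v_i$. By (3), their sum has mean at least $0.99N\beta/1200$. This exceeds $80$, because $N\beta=jbk\ge10^5$.

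The variance of the sum is at most its mean. By Chebyshev's inequality, the sum is at least half its mean with probability at least $\frac9{10}$. Since $V_M(r)=\frac14\|r(x(0))-r(x(1))\|^2$, on that event

$$\bar V(r)\ge\frac1{4N}\sum_{i\in U}X_i\ge\frac{0.99\,\beta}{9600}>\epsilon,$$

and the learner fails.

**Case 2: $\pi<\frac1{100}$.** For part 3, consider the couples in the groups of $U$. For part 2, consider all ordered pairs of distinct manifolds in those groups; since $b=1$, these also have the law of $(a,a')$. Let $Y$ be the fraction of the considered pairs whose base points are mapped by $r$ to distance at least $\frac12$. As $1-e^{-1/4}>\frac15$, we have $\mathbb EY\le5\pi$, and so $\Pr[Y\ge\frac12]\le\frac1{10}$.

If two manifolds satisfy (A) and (B), their base points are mapped to distance at least $\sqrt{1-2\epsilon}-2\sqrt\epsilon>\frac12$. Success in part 3 thus forces $Y\ge1-0.2-0.01$. Success in part 2 forces $Y\ge1-0.3-0.02-1/(2N^2)$. Both values exceed $\frac12$.

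In either case the conditional success probability is at most $\frac1{10}$. Averaged over valid instances, the success probability is therefore at most $(0.1+10^{-4})/0.9<\frac23$. Hence some standard instance defeats the learner. ∎
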